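\documentclass{article}
\usepackage[a4paper,margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asm}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title{Global Convergence of the Regularized Limited Memory BFGS Method
by Scaling and Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularized limited memory BFGS (L-BFGS) method of Tankaria, Sugimoto and
Yamashita replaces the line search by the control of a regularization parameter
$\mu$. Its global convergence was proved through estimates of traces and
determinants. We give a short proof in which the effect of a BFGS update on the
eigenvalues is never estimated. After multiplication by $\mu$, the L-BFGS
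matrix is a continuous, positive definite function of data in a fixed compact
set, and this gives both eigenvalue bounds at once. Under the original
assumptions we obtain the stronger conclusion that the squared gradient norms
are summable. The proof also covers nonconvex level sets, which the assumptions
allow but the original argument does not treat.
\end{abstract}

\section{Introduction}

The subject of this paper is a quasi-Newton method for the problem
\begin{equation}
 \underset{x\in\R^n}{\text{minimize}}\quad f(x),
\end{equation}
in which $f:\R^n\to\R$ is smooth and $n$ is large. For iterates $x_k$ we write
\[
 g_k=\nabla f(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k .
\]

The L-BFGS method \cite{Liu,Nocedal} builds an approximate inverse Hessian from
the $m$ most recent pairs $(s_i,y_i)$ and performs a line search. The
regularized L-BFGS method of Tankaria, Sugimoto and Yamashita \cite{TSY}, which
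goes back to the report \cite{SY}, builds a matrix $\hat H_k(\mu)$ from the
shifted pairs $(s_i,y_i+\mu s_i)$. It takes unit steps and adjusts $\mu$ by a
ratio test, following the regularized Newton method of Ueda and Yamashita
\cite{Ueda}. The main theorem of \cite{TSY} states that either some $g_k$
vanishes or $\liminf_{k\to\infty}\|g_k\|=0$.

The difficulty is to bound the eigenvalues of $\hat H_k(\mu)$ from both sides
with the right dependence on $\mu$, since $\mu$ is not known in advance to stay
bounded. The proof in \cite{TSY}, which has eight lemmas, adapts the technique
of Liu and Nocedal \cite{Liu}: it estimates the trace and the determinant of
$\hat H_k(\mu)^{-1}$. The simplest alternative that we know estimates operator
norms; see Gower, Goldfarb and Richt\'arik \cite[Lemma 1]{GGR}, Wang, Ma,
Goldfarb and Liu \cite{Wang}, and Mannel, Aggrawal and Modersitzki
\cite[Lemma 4.1]{MAM}. That technique still needs both the direct and the
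inverse update formula, with a separate recursive estimate for each, and here
one would also have to follow $\mu$ through both recursions. The convergence
theorems of Kanzow and Steck \cite{KS} and of Hamaguchi, Marumo and Takeda
\cite{HMT} concern the direction $-(B_k+\mu I)^{-1}g_k$, which is different in
general, and they take bounds on the approximate Hessians $B_k$ as a hypothesis.

We replace these estimates by a change of scale. The matrix $\mu\hat H_k(\mu)$
is itself an L-BFGS matrix, and its data lie in a compact set that depends on
neither $k$ nor $\mu$. Hence it lies in a fixed compact set of positive
definite matrices. This uses only that the BFGS update is homogeneous, is
continuous and preserves positive definiteness. These properties are classical
(for scaling, see Oren and Luenberger \cite{Oren}), but we have not seen them
used in this way. What remains is the standard sufficient decrease argument,
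which is also used in \cite{TSY,Ueda}.

One further point arises. The proof in \cite{TSY} applies Hessian bounds,
assumed on a level set, along the segments $[x_k,x_{k+1}]$. This is justified
if the level set is convex, which is assumed in \cite{Liu} but not in
\cite{TSY}. We prove the theorem without adding this hypothesis, at the cost of
one extra paragraph.

Section 2 recalls the method, and Section 3 contains the whole proof.
Section 4, which the proof does not use, discusses the safeguard for
nonpositive curvature. Section 5 gives concluding remarks.

We denote by $\|\cdot\|$ the Euclidean norm and the induced matrix norm. For
symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.
Positive definite matrices are understood to be symmetric.

\section{The regularized L-BFGS method}

This section restates the method of \cite[Section 2]{TSY}. For a positive
definite matrix $H$ and vectors $s,z$ with $s^Tz>0$, the inverse BFGS update is
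\begin{equation}\label{update}
 T(H;s,z)=V^THV+\frac{ss^T}{s^Tz},\qquad V=I-\frac{zs^T}{s^Tz}.
\end{equation}
Its quadratic form is
\begin{equation}\label{form}
 v^T\,T(H;s,z)\,v=(Vv)^TH(Vv)+\frac{(s^Tv)^2}{s^Tz}.
\end{equation}
The last term is positive unless $s^Tv=0$, in which case $Vv=v$. Thus
$T(H;s,z)$ is positive definite.

For $\mu>0$ and $s_i\neq0$, the shifted vector and its safeguarded version are
\[
 \hat y_i(\mu)=y_i+\mu s_i,\qquad
 \tilde y_i(\mu)=\hat y_i(\mu)
   +\max\Bigl\{0,-\frac{s_i^Ty_i}{\|s_i\|^2}\Bigr\}s_i .
\]
As in \cite{TSY}, the second replaces the first when the curvature condition
fails. That is, we put $z_i(\mu)=\hat y_i(\mu)$ if $s_i^T\hat y_i(\mu)>0$, and
$z_i(\mu)=\tilde y_i(\mu)$ otherwise. In both cases
\begin{equation}\label{sz}
 0<s_i^Tz_i(\mu)\le |s_i^Ty_i|+\mu\|s_i\|^2 .
\end{equation}

Let $J_k=\{i:\max\{0,k-m\}\le i<k\}$ be the set of stored indices, and let
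$\gamma_k>0$ be a scaling parameter. The matrix $\hat H_k(\mu)$ is obtained from
\[
 \hat H_k^{(0)}(\mu)=\frac{\gamma_k}{1+\gamma_k\mu}\,I
\]
by applying $H\mapsto T(H;s_i,z_i(\mu))$ for $i\in J_k$ in increasing order.
It is therefore positive definite.

The trial step $d_k(\mu)=-\hat H_k(\mu)g_k$ minimizes the model
$f(x_k)+g_k^Td+\frac12d^T\hat H_k(\mu)^{-1}d$. The ratio of the actual decrease
to the decrease of this model is
\[
 r_k(\mu)=\frac{f(x_k)-f(x_k+d_k(\mu))}{-\frac12\,g_k^Td_k(\mu)} .
\]

\begin{alg}[Regularized L-BFGS \cite{TSY}]\label{algo}\mbox{}
\begin{description}
\item[Step 0] Take $x_0\in\R^n$, an integer $m\ge1$, and constants
 $0<\mu_{\min}\le\mu_0$, $0<\sigma_1\le1<\sigma_2$ and $0<\eta_1<\eta_2\le1$.
 Let $k=0$.
\item[Step 1] Stop if $g_k=0$.
\item[Step 2] Let $\mu_k^*$ be the first of the trial values
 $\mu=\mu_k,\ \sigma_2\mu_k,\ \sigma_2^2\mu_k,\dots$ for which
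 $r_k(\mu)\ge\eta_1$.
\item[Step 3] Put $x_{k+1}=x_k+d_k(\mu_k^*)$. Put $\mu_{k+1}=\mu_k^*$ if
 $r_k(\mu_k^*)<\eta_2$, and $\mu_{k+1}=\max\{\mu_{\min},\sigma_1\mu_k^*\}$
 otherwise. Increase $k$ by one and return to Step 1.
\end{description}
\end{alg}

The factors $\sigma_1,\sigma_2$ are called $\gamma_1,\gamma_2$ in \cite{TSY}.
Every trial value is at least $\mu_{\min}$. When $g_k\ne0$, the denominator of
$r_k(\mu)$ is positive, so every accepted step is nonzero and decreases $f$.

\section{Global convergence}

Our hypotheses are those of \cite[Assumption 3.1]{TSY}.

\begin{asm}\label{asm}\mbox{}
\begin{itemize}
\item[\rm(i)] $f\in C^2(\R^n)$.
\item[\rm(ii)] The set $\Omega=\{x\in\R^n: f(x)\le f(x_0)\}$ is compact.
\item[\rm(iii)] For some $M_1,M_2>0$ we have
 $M_1I\preceq\nabla^2f(x)\preceq M_2I$ at every $x\in\Omega$.
\item[\rm(iv)] $f$ attains a minimum value $f_{\min}$.
\item[\rm(v)] $\underline\gamma:=\inf_k\gamma_k>0$.
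\end{itemize}
\end{asm}

Fix a closed ball $D$ containing all points within distance $1$ of $\Omega$,
and let $L>0$ bound both $\|\nabla f\|$ and $\|\nabla^2f\|$ on $D$. The
iterates lie in $\Omega$ and $D$ is convex, so for as long as the iterates are
defined,
\begin{equation}\label{lip}
 \|g_k\|\le L,\qquad \|y_k\|\le L\|s_k\| .
\end{equation}

We begin with the two eigenvalue bounds.

\begin{lem}\label{lem_H}
Under Assumption \ref{asm}, there are constants $a,b>0$, independent of $k$ and
$\mu$, such that
\[
 aI\preceq\mu\hat H_k(\mu)\preceq bI
\]
whenever $\mu\ge\mu_{\min}$ and
\begin{equation}\label{curv}
 s_i^Ty_i\ge-\frac{\mu}{2}\|s_i\|^2\qquad\text{for all } i\in J_k .
\end{equation}
\end{lem}

\begin{proof}
For $i\in J_k$, condition \eqref{curv} gives $z_i(\mu)=y_i+\mu s_i$. The matrix
$V$ in \eqref{update} does not change when $s$ or $z$ is rescaled, and so
\begin{equation}\label{scale}
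 \mu\,T(H;s_i,z_i(\mu))=T(\mu H;u_i,w_i),\qquad
 u_i=\frac{s_i}{\|s_i\|},\quad w_i=\frac{z_i(\mu)}{\mu\|s_i\|}.
\end{equation}
By \eqref{lip}, \eqref{curv} and (v), the pairs $(u_i,w_i)$ and the matrix
$\mu\hat H_k^{(0)}(\mu)$ belong respectively to the compact sets
\begin{align*}
 P&=\Bigl\{(u,w):\ \|u\|=1,\ \ u^Tw\ge\frac12,\ \
      \|w\|\le1+\frac{L}{\mu_{\min}}\Bigr\},\\
 C_0&=\Bigl\{tI:\
   \frac{\underline\gamma\mu_{\min}}{1+\underline\gamma\mu_{\min}}
   \le t\le1\Bigr\}.
\end{align*}
Define $C_{j+1}=T(C_j\times P)$. Since $T$ is continuous and preserves positive
definiteness, $C=C_0\cup\dots\cup C_m$ is a compact set of positive definite
matrices. It is independent of $k$ and $\mu$, and it contains
$\mu\hat H_k(\mu)$ by \eqref{scale}. Take for $a$ and $b$ the minimum and the
maximum of $v^TAv$ over $A\in C$ and $\|v\|=1$.
\end{proof}

The upper bound keeps the regularization parameter bounded.

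\begin{lem}\label{lem_mu}
Under Assumption \ref{asm}, Step 2 always terminates, and there is a constant
$U$ such that $\mu_k^*\le U$ for all $k$.
\end{lem}

\begin{proof}
Consider a trial value $\mu\ge\bar\mu:=L\max\{2,b\}$, and write $d=d_k(\mu)$.
Condition \eqref{curv} holds by \eqref{lip}, so Lemma \ref{lem_H} gives
$\hat H_k(\mu)\preceq L^{-1}I$. Hence $\|d\|\le1$ and
$L\|d\|^2\le d^T\hat H_k(\mu)^{-1}d=-g_k^Td$. Taylor's theorem on $D$ now yields
\[
 f(x_k)-f(x_k+d)\ge-g_k^Td-\frac L2\|d\|^2\ge-\frac12\,g_k^Td .
\]
Thus $r_k(\mu)\ge1>\eta_1$, and $\mu$ is accepted. The parameter increases only
when a rejected value is multiplied by $\sigma_2$, so it never exceeds
$U=\max\{\mu_0,\sigma_2\bar\mu\}$.
\end{proof}

The lower bound now gives the main result, which contains
\cite[Theorem 3.1]{TSY}.

\begin{thm}\label{main}
Under Assumption \ref{asm}, either $\nabla f(x_K)=0$ for some $K\ge0$, or
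Algorithm \ref{algo} generates an infinite sequence with
$\sum_k\|\nabla f(x_k)\|^2<\infty$. In the latter case
$\lim_{k\to\infty}\|\nabla f(x_k)\|=0$.
\end{thm}

\begin{proof}
Assume that no $g_k$ vanishes. The sequence is then infinite by
Lemma \ref{lem_mu}. Put $\delta_k=-g_k^Ts_k=g_k^T\hat H_k(\mu_k^*)g_k>0$.
The test in Step 2 reads $f(x_k)-f(x_{k+1})\ge\eta_1\delta_k/2$, so
$\sum_k\delta_k<\infty$ by (iv). It suffices to show that
\begin{equation}\label{eventual}
 s_k^Ty_k\ge-\frac{\mu_{\min}}2\|s_k\|^2
\end{equation}
for all large $k$. Indeed, Lemmas \ref{lem_H} and \ref{lem_mu} then give
$a\|g_k\|^2\le\mu_k^*\delta_k\le U\delta_k$ for all large $k$. If $\Omega$ is
convex, we are done, because (iii) gives
\begin{equation}\label{mean}
 s_k^Ty_k=\int_0^1s_k^T\nabla^2f(x_k+ts_k)s_k\,dt\ge0 .
\end{equation}

For general $\Omega$, (i)--(iii) provide an $\varepsilon>0$ such that
$\nabla^2f$ is positive definite within distance $\varepsilon$ of $\Omega$.
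So \eqref{mean} still holds when $\|s_k\|\le\varepsilon$. For the steps with
$\|s_k\|>\varepsilon$, it is enough to prove that $s_k^Ty_k\to0$. The last
update in $\hat H_{k+1}(\mu_{k+1}^*)$ uses the pair with index $k$. Applying
\eqref{form} to it with $v=g_{k+1}$, and then \eqref{sz} and \eqref{lip}, we get
\[
 (s_k^Tg_{k+1})^2\le\delta_{k+1}\,s_k^Tz_k(\mu_{k+1}^*)
 \le\delta_{k+1}(L+U)(\operatorname{diam}\Omega)^2\to0 .
\]
Therefore $s_k^Ty_k=s_k^Tg_{k+1}+\delta_k\to0$, and \eqref{eventual} holds for
all large $k$.
\end{proof}

\section{Issues concerning the safeguard}

When $\Omega$ is convex, \eqref{mean} shows that $\tilde y_i(\mu)$ is never
used, so Theorem \ref{main} also applies to the method without the safeguard.
We add two remarks on the nonconvex case.

\subsection{A disconnected level set}

Assumption \ref{asm} does not imply the inequality $s_k^Ty_k\ge M_1\|s_k\|^2$
used in \cite[Section 3]{TSY}. Let $n=1$, $x_0=0$ and
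\[
 f(x)=2x(4x-1)\quad(x\le\tfrac13),\qquad
 f(x)=(4x-3)(x-2)\quad(x\ge\tfrac23).
\]
On $[\frac13,\frac23]$ both quadratics are positive, and we join them by a
smooth convex combination. Then $\Omega=[0,\frac14]\cup[\frac34,2]$, and
$8\le f''\le16$ on $\Omega$. With $\gamma_k\equiv1$, Assumption \ref{asm} holds.

Take $\mu_0=\mu_{\min}=1$. Then $g_0=-2$, $d_0(1)=1$ and $r_0(1)=1$. It follows
that $x_1=1$, $\mu_1=1$ and $g_1=-3$, whence
\[
 s_0y_0=-1,\qquad \hat y_0(\mu_1)=0 .
\]
Without the safeguard, the next update would divide by zero. So under
Assumption \ref{asm} alone the safeguard must be regarded as part of the
method, and a proof must allow for negative curvature.

\subsection{Safeguarding every pair}

Suppose that we take $z_i(\mu)=\tilde y_i(\mu)$ for every pair. This changes
nothing when $s_i^Ty_i\ge0$. The vector $\tilde y_i(\mu)-\mu s_i$ equals $y_i$
if $s_i^Ty_i\ge0$, and otherwise it is the projection of $y_i$ onto the
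orthogonal complement of $s_i$. Hence $u_i^Tw_i\ge1$ and
$\|w_i\|\le1+L/\mu_{\min}$ in \eqref{scale}. Thus $(u_i,w_i)\in P$, and
Lemma \ref{lem_H} holds without condition \eqref{curv}. Neither lemma uses
(iii). For this variant we may therefore drop (iii), and summing
$a\|g_k\|^2\le U\delta_k$ over all $k$ gives
\[
 \sum_k\|\nabla f(x_k)\|^2\le\frac{2U\,(f(x_0)-f_{\min})}{a\,\eta_1}.
\]

\section{Conclusion}

The global convergence of the regularized L-BFGS method follows from the scaling
identity \eqref{scale}, compactness and the usual sufficient decrease argument.
The proof needs no trace, determinant or norm recursion, and no update formula
for the inverse of $\hat H_k(\mu)$. It improves $\liminf_k\|g_k\|=0$ to
$\sum_k\|g_k\|^2<\infty$ and does not require a convex level set.

Compactness does not give numerical values for $a$ and $b$, and the theorem does
not need them. If explicit constants are wanted, the norm estimates of
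\cite[Lemma 4.1]{MAM} can be applied to the rescaled data in \eqref{scale}.

\begin{thebibliography}{99}

\bibitem{GGR} R.~M. Gower, D.~Goldfarb and P.~Richt\'arik,
Stochastic block BFGS: squeezing more curvature out of data,
arXiv:1603.09649, 2016.

\bibitem{HMT} H.~Hamaguchi, N.~Marumo and A.~Takeda,
Practical regularized quasi-Newton methods with inexact function values,
arXiv:2603.10642, 2026.

\bibitem{KS} C.~Kanzow and D.~Steck,
Regularization of limited memory quasi-Newton methods for large-scale nonconvex
minimization, \emph{Math. Program. Comput.} 15 (2023); arXiv:1911.04584.

\bibitem{Liu} D.~C. Liu and J.~Nocedal,
On the limited memory BFGS method for large scale optimization,
\emph{Math. Program.} 45 (1989), 503--528.

\bibitem{MAM} F.~Mannel, H.~O. Aggrawal and J.~Modersitzki,
A structured L-BFGS method and its application to inverse problems,
arXiv:2310.07296, version of March 2024.

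\bibitem{Nocedal} J.~Nocedal,
Updating quasi-Newton matrices with limited storage,
\emph{Math. Comp.} 35 (1980), 773--782.

\bibitem{Oren} S.~S. Oren and D.~G. Luenberger,
Self-scaling variable metric (SSVM) algorithms, Part I,
\emph{Management Sci.} 20 (1974), 845--862.

\bibitem{SY} S.~Sugimoto and N.~Yamashita,
A regularized limited-memory BFGS method for unconstrained minimization
problems, Technical Report 2014-001, Department of Applied Mathematics and
Physics, Kyoto University, 2014.

\bibitem{TSY} H.~Tankaria, S.~Sugimoto and N.~Yamashita,
A regularized limited memory BFGS method for large-scale unconstrained
optimization and its efficient implementations, arXiv:2101.04413.
All our references are to the version of January 2021.

\bibitem{Ueda} K.~Ueda and N.~Yamashita,
A regularized Newton method without line search for unconstrained optimization,
\emph{Comput. Optim. Appl.} 59 (2014), 321--351.

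\bibitem{Wang} X.~Wang, S.~Ma, D.~Goldfarb and W.~Liu,
Stochastic quasi-Newton methods for nonconvex stochastic optimization,
\emph{SIAM J. Optim.} 27 (2017), 927--956.

\end{thebibliography}

\end{document}
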